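# Self-Stabilizing Task Allocation by One Finite Automaton, with the Help of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study task allocation in the sigmoid noise model of Dornhaus, Lynch, Mallmann-Trenn, Pajak and Radeva. A colony of $n$ ants must match the demands of $k$ tasks without communicating. Each ant only receives independent noisy signals, `lack` or `overload`, whose reliability is governed by a slope $\lambda$. The known algorithms for this model have small regret only when their transition probabilities are tuned to the colony size, the demands and the noise.

We show that the colony can do this tuning itself. For every fixed $k$ we construct one finite automaton whose states and transition probabilities depend on $k$ alone. Suppose that $n$ is large, that $n^{-1/4}\le\lambda\le1$, and that the demands are each at least $(\ln n)^7/\lambda^2$ and sum to at most $n/2$. Then, from any initial configuration, the expected regret over $t$ rounds is at most $(k+1)t\ln n/\lambda+O(n\log n)$. The automaton uses the number of ants that receive a wrong signal to measure the distance to the demand.

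We also prove a converse, for fixed $\lambda$ and demands that are each at least $\sqrt n$ and sum to at most $n/3$. Every finite automaton that self-stabilizes in subexponential time has regret $\Omega(\ln n/\lambda)$ per round, with a constant depending on the automaton. With one task, any such automaton with subpolynomial regret must oscillate: in almost every window of a fixed length, the load passes $\Omega(\ln n/\lambda)$ above the demand and $\Omega(\ln n/\lambda)$ below it. This proves a formal version of the conjecture of Dornhaus et al. that cyclic activity is necessary.

# 1 Introduction

An ant colony divides its workforce among tasks although no ant knows how many workers a task needs or how many it has. A colony may also grow by orders of magnitude while its members keep following the same inherited rules. A convincing explanation of task allocation should therefore be one rule that works at every scale.

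Dornhaus et al. [1] introduced a model in which this question can be asked with realistic sensing. In every round, each ant learns whether each task lacks workers or is overloaded. The answer is random, and it becomes less reliable as the load approaches the demand. Performance is measured by the *regret*, the distance between loads and demands summed over tasks and rounds. All ants can trust their signals only when the load is at distance of order $\ln n/\lambda$ from the demand. The loads closer than this form the *grey zone*.

The main algorithm of [1] lets a fraction $\Theta(\gamma)$ of the workers pause in every second round. If the pausing group is about as large as the grey zone is wide, then so is the regret. For demand $d$, this requires $\gamma$ to be of order $\ln n/(\lambda d)$. The ants need few states, but their transition probabilities encode the scale of the problem. If $\gamma$ is fixed once and for all, the regret is linear in the demand. The lower bound of [1], in contrast, is proved for transition probabilities bounded below independently of $n$. So for fixed $\lambda$ and large demands, the two bounds concern different classes of ants.

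How well can ants do if neither their states nor their probabilities know anything about the colony?

There are reasons to expect a poor answer. If a constant fraction of the ants choose their action by tossing a fixed coin, the load fluctuates by about $\sqrt n$. To do better, almost all ants must keep still. Yet they must also notice when the allocation is wrong, and a single ant sees nearly the same signals at deficit $\ln n/\lambda$ as at deficit $n/10$.

We show that one finite automaton nevertheless has regret $O(\ln n/\lambda)$ per round, under the conditions on $\lambda$ and the demands in Assumptions 2.1. The idea is to put the errors to work. At deficit $z$, about $ne^{-\lambda z}$ ants wrongly sense an overload. Suppose that these ants work for a few rounds. If there are well over $z$ of them, they cause a real overload, which every ant observes. If there are far fewer, they do not. We call this an *echo*. It tells the whole colony whether the deficit is above or below the solution of $ne^{-\lambda z}=z$, which has the same order as the width of the grey zone. Algorithm Echo steers each load to this point and keeps checking that the echo is neither too weak nor too strong.

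The resulting colony oscillates. Dornhaus et al. conjectured that cyclic activity, which is observed in real colonies [10], is forced by noise and by the limitations of the ants. We prove such a statement for identical self-stabilizing finite automata, one task, fixed $\lambda$, and demand between $\sqrt n$ and $n/3$. Unless the regret is polynomially large, the load must keep swinging to both sides of the demand, with amplitude $\Omega(\ln n/\lambda)$ and within a bounded number of rounds. The same argument shows that, for fixed $k$ and $\lambda\le1$, the order of our upper bound is optimal.

## 1.1 Related work

The closest work is [1]. We use three of its ideas: observing the load on both sides of the grey zone, repeating samples to make them reliable, and the fact that an error of probability $n^{-\varepsilon}$ is made by polynomially many ants. In [1] the last fact is the obstacle behind the lower bound. Here it also drives the algorithm. The lower bound of [1] is proved for demands equal to $\sqrt n$ and shows that the deficit cannot remain near zero. It does not rule out a load that rests at a fixed distance from the demand, which our Theorem 3.2 does.

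The algorithms of [1] also cover adversarial noise and much wider grey zones than we allow. They assume that the ants agree on the boundaries of phases, which Algorithm Echo does not.

Cornejo, Dornhaus, Lynch and Nagpal [2] solved the noiseless problem with constant memory. Our search with a shrinking pool of undecided ants is in the spirit of their algorithm. Other work studies allocation with gossip [6], or the number of ants that must switch tasks when known demands change [7].

Lenzen, Lynch, Newport and Radeva [3] argued that a biological algorithm should be charged for the fineness of its probabilities as well as for its memory. In their terms, Algorithm Echo has constant selection complexity for fixed $k$. Gilbert and Newport [4] showed that many constant-state nodes on a noiseless beeping channel can jointly provide a timer that none of them could store. Goldwasser, Ostrovsky, Scafuro and Sealfon [5] encode the size of a population in a statistic that agents can sample. They also remove agents whose round counters disagree, and we do something similar without interactions.

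Checking followed by a global reset is a standard route to self-stabilization [8]. Converging quickly and then remaining correct for a long time is known as loose stabilization [9]. The difficulty in our setting is that both the check and the reset must be carried by the noisy load itself.

# 2 Model

## 2.1 Notation and Assumptions

There are $n$ ants and $k$ tasks, and task $j\in[k]$ has an integer demand $d_j$. All ants run the same automaton, with independent randomness. Round $t\ge1$ has three steps.

1. Each ant draws an action in $\{\text{idle},1,\dots,k\}$ from a distribution determined by its state. The *load* $W_t^{(j)}$ is the number of ants that choose $j$.
2. Each ant receives one signal from each task.
3. Each ant draws its next state from a distribution determined by its state, action and signals.

This is the model of [1], with the boundary between rounds shifted. *Time* $t$ is the end of round $t$, and a *configuration* lists the states of all ants.

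By a *finite automaton* we mean one whose finite state set and probabilities do not depend on $n$, $\lambda$ or the demands. Throughout, $k$ is fixed, $n$ is sufficiently large, and $L=\ln n$. The upper bound uses the following assumptions, and its hidden constants depend only on $k$.

**Assumptions 2.1.** *We have $n^{-1/4}\le\lambda\le1$, $d_j\ge L^7/\lambda^2$ for all $j$, and $\sum_j d_j\le n/2$.*

For fixed $\lambda$, this allows polylogarithmic demands. The bound $\lambda\le1$ says that one extra worker changes the odds of a signal by a factor of at most $e$.

## 2.2 Noisy feedback

Let $\sigma(z)=1/(1+e^{-z})$. Given the history and the actions of round $t$, all signals of that round are independent. A signal from task $j$ is `overload` with probability $\sigma(\lambda(W_t^{(j)}-d_j))$ and `lack` otherwise. We often use that $\sigma(z)\le e^z$ for all $z$, and $\sigma(z)\ge e^z/2$ for $z\le0$.

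## 2.3 Regret metric

The regret of round $t$ is $r(t)=\sum_j|d_j-W_t^{(j)}|\le 2n$, and $R(t)=\sum_{\tau\le t}r(\tau)$. For the lower bound we need only a weak form of self-stabilization.

**Definition 2.2.** *Fix $\lambda>0$. A finite automaton is* self-stabilizing *if there is a horizon $t(n)=e^{o(n)}$ such that $\mathbb E[R(t(n))]=o(n\,t(n))$, uniformly over all initial configurations and all demands with $d_j\ge\sqrt n$ and $\sum_jd_j\le n/2$.*

# 3 Results and Discussion

## 3.1 High-Level Overview

Fix $k$ and $\lambda\le1$, and consider demands that are each at least $\sqrt n$ and sum to at most $n/3$. In this range both of our theorems apply, and they give the following picture.

(i) One finite automaton, the same for all such $\lambda$, has long-run regret $O(\ln n/\lambda)$ per round (Theorem 3.1).

(ii) No self-stabilizing finite automaton has regret of smaller order (Theorem 3.2).

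(iii) For one task, subpolynomial regret requires such an automaton to oscillate around the demand (Theorem 3.2).

## 3.2 Upper Bound

**Theorem 3.1.** *For every $k$ there are constants $C$ and $n_0$ such that the following holds. Algorithm Echo is a finite automaton with $O(k^4)$ states. For all $n\ge n_0$, all $\lambda$ and demands satisfying Assumptions 2.1, every initial configuration and every $t$,*
$$\mathbb E[R(t)]\le (k+1)\frac{\ln n}{\lambda}\,t+Cn\ln n .$$
*Moreover, the expected number of rounds $\tau\le t$ with $r(\tau)>C\ln n/\lambda$ is at most $C(1+t/n^2)\ln n$.*

The initial configuration includes all counters. Hence a change of the demands, the colony size or the noise, within the assumptions of the theorem, costs $O(n\log n)$ additional expected regret.

The benchmark of [1] is $\gamma^*\sum_jd_j$, where the critical value is $\gamma^*=\ln(n^8-1)/(\lambda\min_jd_j)$. This benchmark is at least $7k\ln n/\lambda$, so our long-run expected regret is below a third of it. With unequal demands our bound can be smaller by a polynomial factor.

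The constants $C$ and $n_0$ and the number of states are enormous, and we have not tried to reduce them. The theorem identifies what finite automata can achieve. It is not a proposal for how real ants behave.

## 3.3 Lower Bound

**Theorem 3.2.** *Fix $k$, $\lambda>0$ and a self-stabilizing finite automaton. There are $D\in\mathbb N$ and $c>0$, depending only on the automaton, such that the following holds for large $n$. Let $d_j\ge\sqrt n$ for all $j$ and $\sum_jd_j\le n/3$. From any configuration, with probability $1-O(n^{-1/10})$, the next $D$ rounds contain*

- *a round with regret more than $n^c$, or*
- *both a round in which some load is more than $c\ln n/\lambda$ above its demand and a round in which some load is more than $c\ln n/\lambda$ below its demand.*

*In particular, $\mathbb E[R(t)]\ge(1-o(1))\lfloor t/D\rfloor\, c\ln n/\lambda$.*

At most $R(t)/n^c$ of the first $t$ rounds have regret above $n^c$. So if the expected regret per round is $n^{o(1)}$, the second alternative holds in all but an expected $o(1)$ fraction of the windows. For $k=1$ this is an oscillation of the load around the demand. For $k>1$ the two deviations may occur at different tasks.

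# 4 Algorithm Echo - Theorem 3.1

Each ant divides time into *frames* using its own counter. In each frame the colony performs three echo tests per task, which differ in how strongly errors are amplified.

- The *ceiling test* amplifies weakly. If it produces an overload, the task has too many workers.
- The *floor test* amplifies strongly. If it produces no overload, the task has too few.
- The *recruiting test* lies between the two and decides whether further ants join the task.

An ant that sees the ceiling or floor test go wrong becomes *alarmed* and works on task 1 from then on. The same happens if its counter does not fit the rhythm it observes. Enough alarmed ants overload task 1 for a long time, and a long run of overloads makes the ants restart.

A restart by only part of the colony would destroy the common rhythm. To prevent this, ants randomize their actions well before a run is long enough to cause a restart. The fluctuations push the load out of the grey zone, so that all ants receive the same signals while the restart is being decided.

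We use the constants
$$\kappa=2^{80},\quad m=20,\quad \beta=\frac1{20k},\quad B=3k(m+1)+2m^2,$$
$$P=4\kappa^7B,\quad \ell_0=102P,\quad \ell=204\ell_0 .$$

---

**Algorithm Echo** (see Theorem 3.1)

**State.** Each ant stores a *role* (undecided, reserve, worker of a task $j$, or alarmed), a *position* in $\{1,\dots,P\}$, a *streak* in $\{0,\dots,2\ell\}$, and the notes on its current frame needed below.

**Frame rules.** The position advances cyclically by one in each round. A worker of $j$ works on $j$, and an alarmed ant works on task 1. Other ants are idle unless a rule says otherwise.

**F1.** In the first round of a frame, an undecided ant draws a *label*. The label is $j$ with probability $\beta$ for each $j\in[k]$, *retire* with probability $\beta/10$, and blank otherwise.

**F2.** The frame begins with the following three tests for each of $j=k,k-1,\dots,1$.

| Test | Crew | Level $a$ |
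|---|---|---|
| ceiling | nobody | 6 |
| recruiting | undecided ants with label $j$ | 3 |
| floor | all undecided ants | 0 |

A test consists of one *probe round* and $m$ *response rounds*. The crew works on $j$ in all of them. An undecided or reserve ant outside the crew that receives `overload` from $j$ in the probe round *volunteers* with probability $\kappa^{-a}$. Volunteers work on $j$ in the response rounds. An ant *reads overload* if all its $m$ response signals from $j$ are `overload`. Otherwise it *reads lack*.

**F3.** The remaining positions are *on-beats* and *off-beats*, in the pattern $(\text{on}^m\,\text{off}^m)^m\,\text{off}^{\,P-B}$. The crew and the volunteers of the last test, which is the floor test of task 1, work on task 1 at the on-beats.

**F4.** At the end of its frame, an ant becomes alarmed if during that frame it

- read overload in a ceiling test or read lack in a floor test,
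- received `lack` from task 1 at an on-beat, or
- received `overload` from task 1 at $m$ or more off-beats.

Otherwise, an undecided ant with label $j$ that read lack in the recruiting test of $j$ becomes a worker of $j$, and an undecided ant with label *retire* becomes a reserve. All other roles are kept, and the notes are cleared.

**Streak rules** (these take precedence).

**S1.** An `overload` from task 1 increases the streak by one, up to $2\ell$. A `lack` from task 1 sets it to 0.

**S2.** An ant with streak in $[\ell_0,2\ell)$ is *agitated*. It works on task 1 with probability $3/4$ and is otherwise idle. An ant with streak $2\ell$ is *exhausted* and is idle.

**S3.** An ant with streak at least $\ell$ that receives `lack` from task 1 *restarts*. It becomes undecided, clears its notes, and begins a new frame in the next round.

---

The role, position, streak and label each take $O(k)$ values, and the remaining notes take $O(1)$ values. So there are $O(k^4)$ states.

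**Analysis.** We do not try to describe every configuration with small regret. Instead we show that a configuration with wrong loads leads to a restart of the whole colony. After such a restart, with constant probability, the colony reaches a configuration that lasts for $n^2$ frames. The proofs are in Appendix A.

Define
$$g=\frac{20L}\lambda,\quad h=\frac{\ln\kappa}\lambda,\quad u=\frac1\lambda\ln\frac{n\lambda}L,\quad \theta_j=d_j-u,\quad V=\lceil g^2L^4\rceil .$$
The ants know none of these quantities. We have $ne^{-\lambda u}=L/\lambda$, and Assumptions 2.1 give
$$h\ge1,\quad u-7h\ge\frac{0.7L}\lambda,\quad u+h\le\frac L\lambda,\quad V=o(d_1),\quad V\le n^{0.51}. \tag{1}$$

Let $x_j$ be the number of workers of task $j$, where $x_1$ also counts the alarmed ants. A configuration is

- *fresh* if every ant is in the state that follows a restart;
- *aligned* if every non-alarmed ant has streak below $P$ and is about to begin a frame with cleared notes;
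- *settled* if it is aligned and no ant is undecided;
- *orderly* if it is settled and all streaks are below $P$;
- *balanced* if $\theta_j-h<x_j<\theta_j+7h$ for all $j$;
- *tuned* if it is orderly and $\theta_j+h\le x_j\le\theta_j+5h$ for all $j$.

A *common frame* is a block of $P$ rounds that starts in an aligned configuration and throughout which all streaks are below $\ell$. In a common frame nobody restarts, roles change only at the end, and only alarmed ants can be agitated. It ends in an aligned configuration, because an ant that escapes F4 has received `lack` at some off-beat.

The *base* of a test on task $j$ is $x_j$ plus the size of the crew. Task $j$ is *undisturbed* in a frame if $j\ne1$ or no ant is agitated during the frame. The first claim says that a test of level $a$ compares its base with $\theta_j+ah$, to within $h$.

**Claim 4.1.** *Start from an aligned configuration. With probability $1-O(n^{-8})$, if the next $P$ rounds form a common frame, then the following hold. In (a)–(c), consider any test, with task $j$, level $a$ and base $y$.*

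*(a) If $y\le\theta_j+(a-1)h$, all non-alarmed ants read lack.*

*(b) Suppose that $y\ge\theta_j+(a+1)h$, that $j$ is undisturbed, and that either $y\ge d_j+g$ or $x_i<d_i+g$ for all $i$. Then all non-alarmed ants read overload. If this is the last test, they also receive `overload` from task 1 at all on-beats.*

*(c) If $y\le\theta_j+7h$, there are at most $2\kappa^7L/\lambda$ volunteers.*

*(d) If $x_1\le\theta_1+7h$, no ant receives `overload` from task 1 at $m$ or more off-beats.*

It follows that balanced configurations are cheap and tuned ones persist.

**Claim 4.2.** *Start from an orderly, balanced configuration. With probability $1-O(n^{-8})$, the next frame has total regret at most $(k+\frac12)PL/\lambda$, each of its rounds has regret at most $(k+2\kappa^7)L/\lambda$, and it ends in an orderly configuration. That configuration is tuned if the first one was.*

The next claim describes the search that follows a restart.

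**Claim 4.3.** *From the fresh configuration, a tuned configuration is reached within $O(L)$ rounds with probability $\Omega(1)$.*

We turn to restarts. From here through Claim 4.6, loads and signals refer to task 1 unless another task is named. Let
$$q_t=\sigma(\lambda(W_t^{(1)}-d_1)),\qquad p_t=1-q_t,\qquad Q(s,t]=q_{s+1}\cdots q_t .$$
A round is *clear* if its load differs from $d_1$ by at least $g$. We call an execution of $O(L)$ rounds *typical* if it has the following properties.

- **(E1)** In each clear round, all ants receive the correct signal.
- **(E2)** Each round with at least $V$ agitated ants is clear.
- **(E3)** Each round in which every ant works on task 1 with probability at least $3/4$ has load at least $2n/3$.
- **(E4)** The number of ants that receive `lack` in round $t$ lies between $np_t/2-L^2$ and $2np_t+L^2$.
- **(E5)** Let $S$ be the set of all ants, or of those that received `lack` in round $s$, or of those not counted in $x_1$ at time $s$. For each $r\le\ell_0$, at least $2^{-r}|S|\,Q(s,s+r]-L^2$ members of $S$ receive `overload` throughout $(s,s+r]$.
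- **(E6)** No ant receives `overload` throughout an interval with $Q\le n^{-10}$.
- **(E7)** The conclusions of Claim 4.1 hold in every common frame.

**Claim 4.4.** *From any configuration, an execution of $O(L)$ rounds is typical with probability $1-o(1)$.*

Call a time *quiet* if all streaks are below $\ell/2$. The next claim says that, after a bounded initial period, restarts are collective.

**Claim 4.5.** *In a typical execution, the following hold.*

*(a) Some time $t_0\le7\ell$ is quiet.*

*(b) Let $t_0$ be quiet and let $t$ be the first later time at which some streak reaches $\ell$. Then the configuration is fresh at some time in $(t,t+2\ell]$.*

Wrong loads always set off this mechanism.

**Claim 4.6.** *In a typical execution, if the configuration at time $t$ is settled and not balanced, then some streak is at least $\ell$ at a time in $[t,t+3\ell]$.*

In both claims the execution is understood to cover the times mentioned. Finally, the beats eliminate disagreement about positions, which gives recovery from any configuration.

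**Lemma 4.7.** *Each of the following holds with probability $1-o(1)$.*

*(a) From any configuration, an orderly or fresh configuration is reached within $O(L)$ rounds.*

*(b) From an orderly configuration that is not balanced, the fresh configuration is reached within $5\ell$ rounds.*

# 5 Oscillations - Theorem 3.2

Fix a self-stabilizing automaton with $s$ states. We first show that it must react to a long run of equal signals. The proofs are in Appendix B.

**Claim 5.1.** *There are $D\in\mathbb N$, $p_0>0$ and a task $j^*$ such that every state $z$ has two action sequences of length $D$ with the following properties.*

*(a) The sequence $\alpha_z^+$ has at least $0.4D$ non-idle entries. An ant that starts in $z$ and receives only `lack` follows it with probability at least $p_0$.*

*(b) The sequence $\alpha_z^-$ has at most $D/(8s)$ entries equal to $j^*$. An ant that starts in $z$ and receives only `overload` follows it with probability at least $p_0$.*

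Now suppose that the loads never rise far above the demands. Then every ant has a noticeable chance of receiving only `lack` and following $\alpha_z^+$. If that is the usual behavior in all large classes of ants, far too many ants work. If it is not, the ants of some large class disagree at random, and a load has large variance.

To turn this into a proof we must handle the dependence between ants, which we do by fixing the whole sequence of loads in advance. Put $c=1/(20kD)$. Call an integer array $y=(y_t^{(j)})_{t\le D,\,j\le k}$ *one-sided* if $|y_t^{(j)}-d_j|\le n^c$ for all $t,j$ and one of the following holds:
$$y_t^{(j)}\le d_j+cL/\lambda\ \text{ for all }t,j,\qquad\text{or}\qquad y_t^{(j)}\ge d_j-cL/\lambda\ \text{ for all }t,j .$$

**Claim 5.2.** *Under the assumptions of Theorem 3.2, from any configuration, the loads of the next $D$ rounds equal any given one-sided array with probability at most $n^{-0.15}$.*

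The theorem then follows by a union bound.

# 6 Conclusion and Open Problems

Under Assumptions 2.1, ants need no information about the scale of their problem to reach regret of the order of the grey zone. Their own sensing errors supply it. For fixed noise and the demands of Theorem 3.2, this order is optimal among self-stabilizing finite automata, and for one task it can only be attained by oscillating.

Algorithm Echo relies on errors being independent, and we make no claim for adversarial or correlated noise. It is open what a finite automaton can achieve against an adversary whose threshold it does not know. Our restart mechanism also needs the grey zone to be narrower than the square root of the demand. It would be interesting to remove this restriction, and to find an automaton with a small number of states that uses the same principle.

# A Missing Proofs of Section 4 and Proof of Theorem 3.1

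*Proof of Claim 4.1.* Let $H$ be the number of volunteers in the test. The load of $j$ is at most $y$ in the probe round and at most $y+H$ in the response rounds. Equality holds if $j$ is undisturbed. Given the probe load $w\le y$, the variable $H$ is binomial with
$$N=n-y-\sum_{i\ne j}x_i$$
trials and success probability $\kappa^{-a}\sigma(\lambda(w-d_j))$. We use Theorem C.1 for all tail bounds.

(a) The mean of $H$ is at most $n\kappa^{-a}e^{-\lambda u}\kappa^{a-1}=L/(\kappa\lambda)$. Therefore
$$\mathbb P[H\ge L/(5\lambda)]\le(5e/\kappa)^{L/(5\lambda)}\le n^{-10}.$$
If $H<L/(5\lambda)$, then by (1) each response load is at most $d_j-L/(2\lambda)$. Each response signal is then `overload` with conditional probability at most $n^{-1/2}$. So a given ant reads overload with probability at most $n^{-m/2}=n^{-10}$.

(b) It suffices to show $y+H\ge d_j+g$, since at such a load a signal is `lack` with probability at most $n^{-20}$. For the last test, $y+H$ is also the load at the on-beats. If $y\ge d_j+g$ there is nothing to show. Otherwise $N\ge n/2-kg\ge n/5$, and the mean of $H$ is at least
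$$\frac n5\,\kappa^{-a}\cdot\frac12e^{-\lambda u}\kappa^{a+1}=\frac{\kappa L}{10\lambda}.$$
Except with probability $n^{-10}$ we get $H\ge\kappa L/(20\lambda)\ge u+g$. This suffices because $y\ge d_j-u$.

(c) The mean of $H$ is at most $\kappa^7L/\lambda$. So $H$ exceeds twice this value with probability at most $n^{-10}$.

(d) The load at an off-beat is at most $x_1\le d_1-0.7L/\lambda$. A given ant therefore receives $m$ overloads at off-beats with probability at most $\binom Pm n^{-0.7m}=O(n^{-14})$.

Each estimate is conditional only on the history before the draws it concerns. A union bound over ants, tests and rounds completes the proof. □

*Proof of Claim 4.2.* All streaks stay below $2P<\ell_0$, so the frame is common and nobody is agitated. Assume the conclusions of Claim 4.1.

By (1), $0\le d_j-x_j\le L/\lambda$ for all $j$. Volunteers work in at most $B$ rounds of the frame, and by (c) there are at most $2\kappa^7L/\lambda$ of them in any round. This gives the bound for each round. The total regret is at most
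$$PkL/\lambda+2\kappa^7BL/\lambda=(k+\tfrac12)PL/\lambda .$$
By (d), every ant receives a `lack` from task 1 during the frame, so the final configuration is orderly.

If the initial configuration is tuned, then (a) applies to all ceiling tests and (b) to all floor tests. Together with (d), this shows that no alarm condition of F4 is met. Hence no role changes. □

*Proof of Claim 4.3.* We follow $O(L)$ frames and assume the conclusions of Claim 4.1 in each, at a cost of $o(1)$ in probability. At the start of a frame, let $A$ be the number of undecided ants, and put
$$T_j=\lfloor\theta_j+2h\rfloor\ge\theta_j+h,\qquad\delta_j=\max(T_j-x_j,0).$$
Let $Y_j$ be the number of labels $j$ drawn in the frame, and $U$ the number of labels *retire*. Primes denote values after the frame.

*One frame.* Suppose the frame starts aligned, with no alarmed ants, and with $x_j\le\theta_j+4h$ and $\delta_j\le A$ for all $j$. This holds for the fresh configuration. The frame is then common and nobody is agitated. The ceiling test of $j$ has base at most $\theta_j+5h$, and the floor test has base $x_j+A\ge T_j\ge\theta_j+h$. By Claim 4.1, nobody becomes alarmed.

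In the recruiting test, the whole crew joins if $x_j+Y_j\le T_j$, and nobody joins if $x_j+Y_j\ge\theta_j+4h$. Thus $x_j\le x_j'\le\theta_j+4h$. To continue, we only have to maintain $\delta_j\le A$.

*Regular frames.* Call a frame *regular* if all $Y_j$ lie in $[0.9\beta A,1.1\beta A]$ and $U$ lies in $[0.09\beta A,0.11\beta A]$. In a regular frame,
$$0.9A\le A'\le(1-0.09\beta)A .$$
A frame is irregular with probability at most $2(k+1)e^{-\beta A/3000}$. Choose a constant $A_0$ so that these bounds sum to at most $1/2$ over all integers $A>A_0$. Since $A$ strictly decreases in regular frames, with probability at least $1/2$ all frames are regular until $A\le A_0$. This takes $O(L)$ frames. Assume that it happens.

*First stage.* Consider the initial run of frames in which some $\delta_j\ge2\beta A$. In each of them, at least $0.9\beta A$ ants become workers and at most $0.11\beta A$ retire. There are never more than $n/2$ workers, so at most $n/16$ ants retire in this stage. Throughout the stage and at its end we therefore have $A\ge0.4n$ and
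$$x_j+A\ge n-\sum_{i\ne j}d_i-\frac n{16}\ge d_j .$$
In particular $\delta_j\le A$. Since $A$ decreases geometrically, the stage ends, and then $\delta_j<2\beta A$ for all $j$.

*Second stage.* We show that from now on $\delta_j\le4\beta A\le A$. If $\delta_j<2\beta A$, then $\delta_j'\le2\beta A\le4\beta A'$. Otherwise $Y_j\le\delta_j$, the whole crew joins, and $\delta'_j\le4\beta A-0.9\beta A\le4\beta A'$.

*Last frame.* When first $A\le A_0$, we have $\sum_j\delta_j\le4k\beta A\le A$. With probability at least $(\beta/10)^{A_0}$, exactly $\delta_j$ ants draw label $j$ for each $j$, and all other undecided ants retire. After that frame nobody is undecided or alarmed, and $T_j\le x_j\le\theta_j+4h$ for all $j$. This configuration is tuned. The overall probability is at least $\frac12(\beta/10)^{A_0}-o(1)$. □

*Proof of Claim 4.4.* In a clear round each signal is wrong with probability at most $n^{-20}$, which gives (E1).

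In a round with at least $V$ agitated ants, the load has conditional variance at least $3V/16$. By Lemma C.2 the round fails to be clear with probability $O(g/\sqrt V)=O(L^{-2})$. Summing over $O(L)$ rounds gives (E2). Theorem C.1 gives (E3).

By Theorem C.1, a binomial variable with mean $\mu$ lies in $[\mu/2-L^2/2,\,2\mu+L^2]$ except with probability $e^{-\Omega(L^2)}$. This gives (E4). For (E5), apply the lower bound in each round to the members of $S$ that have received only `overload` since time $s$, and use induction on $r$.

For (E6), fix an ant and a time $s$. Let $I_t$ indicate that the ant receives `overload` throughout $(s,t]$. Then $I_t/Q(s,t]$ is a nonnegative martingale with mean 1. By Markov's inequality, $I_t=1$ and $Q(s,t]\le n^{-10}$ hold together with probability at most $n^{-10}$. There are $O(nL^2)$ choices of ant and interval.

Finally, (E7) follows from Claim 4.1 and a union bound over starting times. □

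We will use (E6) in the following form:

$(\ast)$ If an ant receives `overload` throughout 100 consecutive intervals, then one of them has $Q>n^{-1/10}$.

*Proof of Claim 4.5.* A *flush* is a round in which all ants receive `lack`. There is a *wave* at time $\tau$ if at least $V$ ants have streak in $[\ell_0,\ell]$.

*A wave is followed by a flush.* We show that a wave at time $\tau$ is followed by a flush no later than round $\tau+2\ell+1$, and that all ants receive `overload` in every round before the first such flush.

Suppose all signals since $\tau$ have been `overload`. In the first $\ell_0$ rounds the ants of the wave are agitated, so these rounds are clear by (E2). Afterwards every ant is agitated or exhausted. If at least $V$ ants are agitated, the round is clear by (E2). If fewer are, the load is below $V\le d_1-g$, and the round is again clear. By (E1), each round is therefore a flush or gives `overload` to everyone. After $2\ell$ rounds of the second kind all ants are exhausted, the load is 0, and a flush follows.

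*Proof of (b).* Let ant $i$ have streak $\ell$ at time $t$. Since $t_0$ is quiet, $t-t_0>\ell/2=102\ell_0$. Split the last $\ell/2$ rounds into blocks of length $\ell_0$ and apply $(\ast)$ to the first 100. We obtain a block with $Q>n^{-1/10}$ that ends at a time $\tau\le t-2\ell_0$.

By (E5), $\Omega(n^{0.9})\ge V$ ants receive `overload` throughout this block. All streaks are below $\ell$ at time $\tau$, so there is a wave. Ant $i$ shows that there is no flush in $(\tau,t]$. Hence all ants receive `overload` throughout $(\tau,t]$, and at time $t$ all streaks lie in $[\ell_0,\ell]$.

By induction, using (E3) and (E1), in each of the next $\ell$ rounds all ants are agitated and receive `overload`. After that, all streaks are at least $\ell$. The first flush comes by round $\tau+2\ell+1\le t+2\ell$, and it restarts every ant.

*Proof of (a).* If there is a wave by time $4\ell$, the flush that follows gives a quiet time. So suppose there is none, and suppose that time $4\ell$ is not quiet. By $(\ast)$ there is $s$ with $3.5\ell\le s\le4\ell-\ell_0$ and $Q(s,s+\ell_0]>n^{-1/10}$.

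Let $1\le r\le s$. An ant that receives `lack` in round $r$ and then $\ell_0$ overloads has streak exactly $\ell_0$ at time $r+\ell_0$. There is no wave at that time, so (E4) and (E5) give
$$n\,p_r\,Q(r,r+\ell_0]=O(V). \tag{2}$$

We show by downward induction on $r$ that $p_r\le n^{-1/4}$ for all $1\le r\le s$. In $Q(r,r+\ell_0]$, the rounds after $s$ contribute a factor of at least $n^{-1/10}$. By the induction hypothesis, the other rounds contribute at least $(1-n^{-1/4})^{\ell_0}\ge1/2$. Thus (2) and (1) give $p_r=O(n^{-0.39})\le n^{-1/4}$.

For $r\le2\ell$ we now have $Q(r,r+\ell_0]\ge1/2$, so (2) improves to $np_r=O(V)$. By (E4), only $O(V)$ ants receive a `lack` in the first $2\ell$ rounds. All other ants are exhausted in round $2\ell+1$, whose load is therefore $O(V)<d_1$. This gives $p_{2\ell+1}\ge1/2$, although $2\ell+1\le s$, a contradiction. □

*Proof of Claim 4.6.* Suppose all streaks are below $\ell$ throughout $[t,t+3\ell]$. This period then consists of common frames, each starting in a settled configuration, and $x_1$ never decreases.

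It suffices to show that all ants are alarmed by time $t+2\ell$. Indeed, (E3) and (E1) then give $\ell$ consecutive overloads, a contradiction.

If some $x_j\le\theta_j-h$, the floor test of $j$ alarms everyone in the first frame, by Claim 4.1(a).

Next consider any frame that starts with $x_j\ge\theta_j+7h$ for some $j$. Choose $j$ to maximize $x_j-d_j$. Then $x_j\ge\theta_j+7h$, and either $x_j\ge d_j+g$ or $x_i<d_i+g$ for all $i$. By Claim 4.1(b), the ceiling test of $j$ alarms everyone, provided that $j$ is undisturbed.

So we are done after the first frame unless $x_1\ge\theta_1+7h$. This inequality persists. It is therefore enough to find a frame without agitated ants that ends by time $t+2\ell$.

If the 103rd frame after time $t$ has no agitated ant, we take it. Otherwise some ant received `overload` throughout frames $2,\dots,102$, and by $(\ast)$ one of these frames has $Q>n^{-1/10}$. Its off-beats have load at most $x_1$ and overload probability above $n^{-1/10}$. Hence $x_1\ge d_1-g$ at its start. We claim that at its end
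$$x_1\ge d_1+g+V. \tag{3}$$
This is immediate if $x_1\ge4n/5$ at its start. Otherwise, by (E5), $\Omega(n^{0.9})\ge2g+V$ ants not counted in $x_1$ receive `overload` throughout the frame. They become alarmed, which proves (3).

From time $t+102P$ on, every round is clear. Indeed, either at least $V$ ants are agitated and (E2) applies, or the load is at least $x_1-V\ge d_1+g$. So all ants receive the same signals. Since no streak reaches $\ell$, one of the next $\ell$ rounds is a flush. Nobody is agitated in the $2P$ rounds after it, and these contain a whole frame. That frame ends by time $t+104P+\ell\le t+2\ell$. □

*Proof of Lemma 4.7.* An orderly configuration is settled and quiet. So part (b) follows from Claims 4.4, 4.6 and 4.5(b). For part (a), we first show that the colony settles if nobody restarts.

*Different positions conflict.* Consider two non-alarmed ants $i,i'$ with different positions. Name them so that $i'$ is ahead by $b$ modulo $P$, where $1\le b\le P/2$. There are $m$ on-beats $v$ such that $v+b\le P$ is an off-beat. For $b\le m$, take the last on-beat of each block. For $b>m$, take the $m$ on-beats of the last block.

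So, in the absence of restarts, each frame of $i$ contains $m$ rounds that are on-beats for $i$ and off-beats of a single frame of $i'$. Both ants escape F4 only if $i$ receives `overload` in all these rounds and $i'$ receives `lack` in at least one. In particular, their signals must differ in one of these rounds, and at the first difference $i$ must be the one that receives `overload`.

In each round the two signals are conditionally independent and identically distributed. The two kinds of first difference are therefore equally likely. Hence, whatever the loads are, both ants escape with conditional probability at most $1/2$ per frame.

*Settling.* Let $f=\lceil30L/\beta\rceil$ and $t_1=7\ell+(f+1)P$. An undecided ant loses that role with probability at least $\beta/10$ in each complete frame. Consider the event that nobody restarts in $(7\ell,t_1]$, and yet at time $t_1$ some ant is undecided or two non-alarmed ants have different positions. Its probability is at most
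$$n(1-\beta/10)^f+n^22^{-f}=o(1).$$
Assume that this event does not occur and that the first $t_1+6\ell$ rounds are typical.

By Claim 4.5(a), some time $t_0\le7\ell$ is quiet. If a streak reaches $\ell$ in $(t_0,t_1+4\ell]$, then Claim 4.5(b) gives a fresh configuration.

Otherwise nobody restarts in this period. At some time $t\in[t_1,t_1+P)$ all non-alarmed ants have just completed a frame, so the configuration is settled. By Claim 4.6 it is balanced. By Claim 4.1(d), every ant receives a `lack` in the next frame, so the configuration at time $t+P$ is orderly. □

*Proof of Theorem 3.1.* We divide the execution into *attempts*. An attempt starts in an arbitrary configuration and has the following steps.

1. Wait for an orderly or fresh configuration. If it is fresh, go to step 4.
2. Run one frame at a time, as long as the configuration is orderly and balanced.
3. Wait for the fresh configuration.
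4. Wait for a tuned configuration.
5. Run one frame at a time.

The attempt *succeeds* and ends once step 2 or step 5 has completed $n^2$ frames. It *fails* and ends if a frame in one of these steps violates the conclusion of Claim 4.2. It also fails and ends if step 1, 3 or 4 exceeds the time bound of Lemma 4.7(a), Lemma 4.7(b) or Claim 4.3, respectively. The next attempt starts immediately.

All steps begin at stopping times, and step 3 begins in an orderly configuration that is not balanced. Steps 1 and 3 fail with probability $o(1)$. Steps 2 and 5 fail with probability $O(n^{-6})$. Step 4 is completed with probability $\Omega(1)$. So each attempt succeeds with conditional probability at least some constant $c_0>0$.

Let $N_t$ be the number of attempts that start before time $t$. At most $1+t/n^2$ of them succeed, and the expected number that succeed is at least $c_0\mathbb E[N_t]$. Hence
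$$\mathbb E[N_t]\le(1+t/n^2)/c_0 .$$

Each attempt has only $O(L)$ rounds outside frames that satisfy the conclusion of Claim 4.2. This proves the second statement of the theorem. For the first, we charge $2n$ to each such round, and to each round of a frame cut off at time $t$. This gives
$$\mathbb E[R(t)]\le(k+\tfrac12)\frac L\lambda t+O(nL)\Big(1+\frac t{n^2}\Big)\le(k+1)\frac L\lambda t+O(nL).\qquad\square$$

# B Missing Proofs of Section 5 and Proof of Theorem 3.2

*Proof of Claim 5.1.* Let $M^+$ be the Markov chain of the state of an ant that receives only `lack`, and let $M^-$ be the chain for only `overload`. For a distribution $\pi$ on states, let $\varphi_j(\pi)$ be the probability that an ant with state drawn from $\pi$ works on $j$.

We first show that every stationary distribution $\pi$ of $M^+$ has $\sum_j\varphi_j(\pi)\ge1/2$. If not, choose $\eta>0$ with $\sum_j(\varphi_j(\pi)+2\eta)\le1/2$, and let $d_j=\lfloor(\varphi_j(\pi)+2\eta)n\rfloor$. Draw the initial states independently from $\pi$. Couple the colony with one that receives only `lack`, until their signals first differ.

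In each round of the second colony, all deficits are at least $\eta n$ except with probability $e^{-\Omega(n)}$. At such loads, all true signals are `lack` except with probability $e^{-\Omega(n)}$. So with probability $1-o(1)$ the two colonies agree for $t(n)=e^{o(n)}$ rounds, and each of these rounds has regret at least $\eta n$. Some fixed initial configuration then violates Definition 2.2.

Next, there is a task $j^*$ with $\varphi_{j^*}(\pi)=0$ for every stationary distribution $\pi$ of $M^-$. Otherwise, averaging $k$ stationary distributions gives one with $\varphi_j(\pi)>0$ for all $j$. The same coupling, now with only `overload` and with $d_j=\lfloor\varphi_j(\pi)n/2\rfloor$, again contradicts Definition 2.2.

From any starting state, the time-averaged distribution of a finite Markov chain converges to a stationary distribution. We can therefore choose $D$ so that, from every state, the first $D$ rounds contain in expectation at least $0.4D$ working rounds under $M^+$, and at most $D/(8s)$ rounds on $j^*$ under $M^-$. In each case some action sequence of positive probability meets the bound. Let $p_0$ be the smallest of these $2s$ probabilities. □

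*Proof of Claim 5.2.* Fix the configuration and a one-sided array $y$. Let $\mathbb P_y$ be the law of the process in which the signals of round $t$ are drawn as if the loads were $y_t$, whatever the ants actually do. Under $\mathbb P_y$ the ants are independent. Every history whose loads equal $y$ has the same probability under both laws, so
$$\mathbb P[W=y]=\mathbb P_y[W=y].$$
From now on we work under $\mathbb P_y$. If some $W_t^{(j)}$ has variance at least $n^{0.3}$, the claim follows from Lemma C.2. So assume that all these variances are smaller.

If $y$ satisfies the first alternative in the definition of one-sided, put $\alpha_z=\alpha_z^+$. Each signal is then `lack` with probability at least $n^{-c}/2$. Otherwise put $\alpha_z=\alpha_z^-$, and the same holds for `overload`. In both cases, an ant that starts in $z$ follows $\alpha_z$ with probability at least
$$p_0(n^{-c}/2)^{kD}\ge n^{-0.1}. \tag{4}$$

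Let $n_z$ be the number of ants that start in $z$. Call $z$ *heavy* if $n_z\ge\sqrt n/(8s)$. Fix a heavy $z$, a round $t$ and a task $j$, and let $\rho$ be the probability that an ant starting in $z$ works on $j$ in round $t$. The variance bound gives $n_z\min(\rho,1-\rho)\le2n^{0.3}$, so $\min(\rho,1-\rho)<n^{-0.1}$. By (4), this minimum is $1-\rho$ if $\alpha_z(t)=j$, and it is $\rho$ otherwise. Define
$$b_t^{(j)}=\sum_{z\text{ heavy}}n_z\,\mathbb 1[\alpha_z(t)=j].$$
At most $\sqrt n/8$ ants start in states that are not heavy. Therefore
$$\big|\mathbb E_y[W_t^{(j)}]-b_t^{(j)}\big|\le\sqrt n/8+2sn^{0.3}. \tag{5}$$

We show that $|b_t^{(j)}-d_j|>\sqrt n/2$ for some $t$ and $j$. Suppose not.

If $\alpha_z=\alpha_z^+$, then
$$0.4D(n-\sqrt n/8)\le\sum_{t,j}b_t^{(j)}\le D(n/3+k\sqrt n/2),$$
which is false for large $n$.

If $\alpha_z=\alpha_z^-$, put $d=d_{j^*}\ge\sqrt n$. Every $b_t^{(j^*)}$ lies in $[d/2,3d/2]$. So every heavy state whose sequence uses $j^*$ has $n_z\le3d/2$. Hence
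$$\frac{Dd}2\le\sum_tb_t^{(j^*)}\le s\cdot\frac{3d}2\cdot\frac D{8s},$$
which is also false.

For the resulting $t$ and $j$, (5) and $|y_t^{(j)}-d_j|\le n^c$ give $|\mathbb E_y[W_t^{(j)}]-y_t^{(j)}|\ge\sqrt n/4$. By Chebyshev's inequality, $\mathbb P_y[W=y]\le16n^{-0.7}\le n^{-0.15}$. □

*Proof of Theorem 3.2.* If neither alternative of the theorem occurs, the loads form a one-sided array. There are at most $(2n^c+1)^{kD}=O(n^{1/20})$ such arrays. By Claim 5.2 their total probability is $O(n^{-1/10})$.

Since $\lambda$ is fixed, $n^c\ge cL/\lambda$ for large $n$. So either alternative contributes at least $cL/\lambda$ to the regret. Summing over $\lfloor t/D\rfloor$ disjoint windows gives the last statement. □

# C Auxiliary Tools

Let $X$ be a sum of independent $0/1$ random variables, with mean $\mu$ and variance $v$.

**Theorem C.1** (Chernoff bounds, see [11, Chapter 4]). *For $0<\delta\le1$, $\mu'\ge\mu$ and $r>\mu$,*
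$$\mathbb P[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/2},\qquad \mathbb P[X\ge(1+\delta)\mu']\le e^{-\delta^2\mu'/3},\qquad \mathbb P[X\ge r]\le(e\mu/r)^r .$$

The following anti-concentration bound is also standard.

**Lemma C.2.** *If $v>0$, then $\mathbb P[X=x]\le1/\sqrt v$ for every integer $x$.*

*Proof.* We have $|1-p+pe^{i\xi}|^2=1-2p(1-p)(1-\cos\xi)$. Hence, for $|\xi|\le\pi$,
$$|\mathbb E[e^{i\xi X}]|\le e^{-v(1-\cos\xi)}\le e^{-2v\xi^2/\pi^2}.$$
Fourier inversion gives
$$\mathbb P[X=x]\le\frac1{2\pi}\int_{\mathbb R}e^{-2v\xi^2/\pi^2}\,d\xi=\sqrt{\frac{\pi}{8v}}\le\frac1{\sqrt v}.\qquad\square$$
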